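# Computational limits of fairness-aware functional classification beyond Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes rule for classifying curves, with or without a fairness constraint, thresholds a Radon–Nikodym derivative. Outside Gaussian models, this derivative is usually approximated through estimated principal component scores. We determine how well an efficient algorithm can do when the scores are independent with unknown laws and the eigenfunctions are unknown. Suppose that the $j$th score carries a signal of size $j^{-\kappa}$ and that the relative eigengaps are at least of order $j^{-\omega}$. Apart from a one-dimensional smoothing term and an $n^{-1/2}$ cost of fairness, a thresholded additive fit on the sample scores has excess risk $n^{-(2\kappa-1)/\{2(\kappa\vee\omega)\}}$, up to logarithms. No polynomial-time algorithm has a better exponent, unless worst-case lattice problems can be solved in quantum polynomial time. The obstacle is not statistical, since an exhaustive search strictly improves this term whenever $\omega>\kappa$. Without a spacing condition, the minimax rate is polynomial, but under the same lattice hypothesis no efficient algorithm attains any polynomial rate.

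## 1 Introduction

Curves such as activity profiles and physiological signals are now used to make decisions about people. Such decisions are often required to treat protected groups comparably. In finite dimensions, the most accurate classifier with bounded disparity thresholds the posterior probability at group-specific levels, and the cost of learning it is well studied (Zeng et al., 2024; Hou and Zhang, 2024).

The closest work to ours is Hu et al. (2025), who carry this description over to functional data and analyse a plug-in classifier for homoscedastic Gaussian processes. For other processes they suggest, as future work, using density ratios of projection scores. Even in the Gaussian case their guarantee needs well-spaced eigenvalues. It also allows only about $n^{1/(2\alpha+2)}$ scores when the eigenvalues decay as $j^{-\alpha}$, a restriction they attribute to estimating the eigenfunctions.

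The density ratio approach is due to Dai et al. (2017), who assume independent scores and prove consistency without rates. Minimax rates for classification are available relative to a *given* basis, for Gaussian processes (Wang et al., 2021) and for smooth posteriors (Wang et al., 2026). Minimax theory also exists for the eigenfunctions themselves and for linear regression (e.g. Hall and Horowitz, 2007; Yan and Yao, 2026). In linear prediction, spacing conditions can be avoided (Cai and Yuan, 2012).

One might therefore expect the spacing condition and the cap on the number of scores to be artefacts of perturbation arguments. We show that, beyond Gaussian processes, a spacing condition and a cap of order $n^{1/(2\omega)}$ are both real, and that their origin is computational.

### 1.1 List of contributions

Firstly, we give a polynomial-time fair classifier for non-Gaussian curves with unknown eigenfunctions and bound its excess risk (Theorem 2).

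Secondly, and this is our main result, we prove that its exponent is optimal among all polynomial-time procedures, under a standard worst-case hypothesis on lattices (Theorem 3). We know of no earlier computational lower bound for functional classification.

Finally, we show that the barrier disappears when running time is unlimited (Theorem 4), when the curves are Gaussian, or when the eigenfunctions are known (Corollary 5). Leaving aside the smoothing and fairness terms, the optimal exponents in the two leading cases are as follows.

| | Standard spacing, $1/2<\kappa<1$ | No spacing condition |
|---|---|---|
| Eigenfunctions known | $(2\kappa-1)/(2\kappa)$ | $(2\kappa-1)/(2\kappa)$ |
| Unknown, unlimited time | $(2\kappa-1)/(\kappa+1)$ | $(2\kappa-1)/(2\kappa+1)$ |
| Unknown, polynomial time | $(2\kappa-1)/2$ | $0$ |

**Notation.** We write $|\cdot|$ for the Euclidean or $L^2$ norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm and $\|\cdot\|_{\psi_k}$ for Orlicz norms. Let $\sigma(u)=1/(1+e^{-u})$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the parameters of Assumptions 1–3 and, in lower bounds, on $\delta$. The sample size $n$ is taken large enough.

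## 2 Fair Bayes optimal classifier beyond Gaussian processes

### 2.1 Problem setup

We observe $n$ independent copies of $(X,A,Y)$. Here $X\in L^2([0,1])$ is a curve, $A\in\{0,1\}$ is the sensitive feature and $Y\in\{0,1\}$ is the label. A classifier $f(x,a)\in[0,1]$ is the probability of predicting $1$, and $R(f)$ is its misclassification error. For a non-empty $S\subseteq\{0,1\}$, put $\pi_{a,S}=\mathbb P(A=a,Y\in S)$ and
$$D_a(f)=\mathbb E\{f(X,a)\mid A=a,Y\in S\},\qquad D(f)=D_1(f)-D_0(f).$$
The choices $S=\{1\},\{0\},\{0,1\}$ give the disparity of opportunity, the predictive disparity and the demographic disparity. Let $R^\star_\delta=\inf\{R(f):|D(f)|\le\delta\}$. The case $\delta\ge1$ is unconstrained classification.

Let $\ell_a(x)$ be the posterior log-odds in group $a$, and define
$$q(u)=\sigma(u)1\{1\in S\}+\sigma(-u)1\{0\in S\},\qquad \vartheta(u)=\{2\sigma(u)-1\}/q(u).$$
The function $\vartheta$ is strictly increasing. Suppose that $\ell_a(X)$ has a continuous law. Theorem 2 of Hu et al. (2025) and its auxiliary results show that $R^\star_\delta$ is attained by
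$$f^\star(x,a)=1\{\vartheta(\ell_a(x))>(2a-1)\tau^\star/\pi_{a,S}\}.\tag{1}$$
Here $|\tau^\star|\le1$, $\tau^\star D(f^\star)=|\tau^\star|\delta$, and $f^\star$ minimises $R+\tau^\star D$. We use the loss
$$\mathcal L_\delta(f)=\{R(f)-R^\star_\delta\}_++\{|D(f)|-\delta\}_+.$$
It dominates both criteria of Hu et al. (2025), namely $|R(f)-R^\star_\delta|$ and
$$d_E(f)=R(f)-R^\star_\delta+\tau^\star\{D(f)-D(f^\star)\}\ge0.$$

### 2.2 Independent score model

Within each group we use the model of Dai et al. (2017). Given $A=a$ and $Y=y$,
$$X=\mu_a+\sum_{j\ge1}\lambda_{a,j}^{1/2}\xi_j\phi_{a,j},\qquad \xi_j\sim Q_{a,y,j}\ \text{independently},\qquad \frac{dQ_{a,1,j}}{dQ_{a,0,j}}=e^{g_{a,j}}.\tag{2}$$
The $\phi_{a,j}$ form an orthonormal basis, the $\lambda_{a,j}$ are non-increasing, and each $Q_{a,0,j}$ has mean zero and variance one. All these objects are unknown.

Gaussian classes have quadratic $g_{a,j}$. In the homoscedastic Gaussian model of Hu et al. (2025), the $g_{a,j}$ are linear.

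### 2.3 Fair functional additive classifier

The constants $M,\kappa,r,J_0$ come from the assumptions in Section 3, and $C_0,C_1$ are large enough integers.

Cut $[-\lceil\log n\rceil,\lceil\log n\rceil]$ into cells $[k/d,(k+1)/d)$. Let $\mathcal S_d$ consist of the continuously differentiable functions $s$ such that:

- $s(0)=0$ and $|s'(0)|\le C_1$;
- on the $k$th cell, $s''(u)$ is a polynomial in $du-k$ of degree less than $r$, with coefficients in $[-C_1,C_1]$;
- $s''=0$ outside the cells.

**Algorithm 1.** The inputs are the data, a tolerance $\delta$ and a truncation level $J$. Put $N=C_0J$ and $n_0=\lfloor n/(12M)\rfloor$. Split the data into three equal parts. Return $f\equiv0$ if some pair $(a,y)$ occurs fewer than $2n_0$ times in some part, or if some $\widehat\lambda_{a,N}$ below is zero.

**S1. Scores.** For each $a$, take the first $2n_0$ curves with $(A,Y)=(a,0)$ in part one. Let $\widehat\mu_a$ be their mean. Let $(\widehat\lambda_{a,i},\widehat\phi_{a,i})$ be the ordered eigenpairs of
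$$\widehat K_a=(2n_0)^{-1}\sum_{i\le n_0}(X_{2i}-X_{2i-1})^{\otimes2}.$$
For a repeated positive eigenvalue, use a uniformly random basis of the eigenspace. Put $z_i(x)=\widehat\lambda_{a,i}^{-1/2}\langle x-\widehat\mu_a,\widehat\phi_{a,i}\rangle$ for $i\le N$.

**S2. Log-odds.** Using the first $n_0$ observations of group $a$ in part two, maximise the logistic log-likelihood, to within $1$, over
$$F(z)=c+\sum_{j\le J}j^{-\kappa}s_j(z_j),\qquad |c|\le n,\quad s_j\in\mathcal S_{d_j},\quad d_j=\lceil(nj^{-2\kappa})^{1/(2r+1)}\rceil.\tag{3}$$
Round the coefficients towards zero to the grid $n^{-3}\mathbb Z$, and call the result $\widehat F_a$. Put $\widehat\ell_a=\widehat F_a(z(x))+\upsilon/n$, where $\upsilon\sim{\rm Unif}[0,1]$ is drawn afresh for each curve.

**S3. Thresholds.** Estimate $\pi_{a,S}$ by its frequency $\widehat\pi_{a,S}$ in part one. Let $\widehat f_\tau$ be the rule (1) with $\widehat\ell_a,\tau,\widehat\pi_{a,S}$ substituted, and let $\widehat D(\tau)$ be its empirical disparity on part three. Return $\widehat f=\widehat f_{\widehat\tau}$, where
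$$\widehat\tau=\begin{cases}0,&|\widehat D(0)|\le\delta,\\ \inf\{\tau\in[0,1]:\widehat D(\tau)\le\delta\},&\widehat D(0)>\delta,\\ \sup\{\tau\in[-1,0]:\widehat D(\tau)\ge-\delta\},&\widehat D(0)<-\delta.\end{cases}$$

Step S1 needs only inner products of curves, and S2 is a box-constrained convex programme.

For comparison we also use an inefficient variant. It searches for each direction among neighbouring sample eigenfunctions.

**Algorithm 2.** Given $\gamma\in[0,1]$, define a window $W_j$ for each $j\le J$. Call the indices up to $J_0$ the *head* and the others the *tail*.

- If $\gamma<1$, cut each dyadic range $[m,2m)$ into consecutive blocks of length $\lceil m^\gamma\rceil$, the last possibly shorter. Let $W_j$ contain the indices at distance less than $m^\gamma$ from the block of $j$.
- If $\gamma=1$, let $W_j=\{1,\dots,N\}$.

In both cases, keep in $W_j$ only the head indices if $j\le J_0$, and only the tail indices otherwise. Run Algorithm 1 with $z_j$ in (3) replaced by $(Vz)_j$. The matrix $V\in\mathbb R^{J\times N}$ is an extra parameter, with $\|V\|\le C_1$ and $V_{ji}=0$ for $i\notin W_j$. Maximise the likelihood over all parameters on the grid $n^{-3}\mathbb Z$.

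These windows satisfy $\sum_{j\le J}|W_j|\lesssim J^{1+\gamma}$, and each index lies in a bounded number of distinct windows. For $\gamma=0$ we have $W_j=\{j\}$.

## 3 Theoretical properties

Fix $\alpha>1$, $\kappa>1/2$, $\omega\in[1,\infty]$, integers $r\ge2$ and $J_0\ge1$, and a constant $M$ that is large enough in terms of $\alpha,\kappa,r,J_0$. The following conditions hold for all $a,y,j$.

**Assumption 1 (Class probabilities and eigenvalues).** We have $\mathbb P(A=a,Y=y)\ge1/M$,
$$M^{-1}j^{-\alpha}\le\lambda_{a,j}\le Mj^{-\alpha}\qquad\text{and}\qquad\lambda_{a,j}-\lambda_{a,j+1}\ge M^{-1}j^{-\alpha-\omega}.$$
The last condition is dropped when $\omega=\infty$.

**Assumption 2 (Scores).** Under $Q_{a,y,j}$ we have $\|\xi_j\|_{\psi_2}\le M$. The numbers $|g_{a,j}(0)|$, $|g'_{a,j}(0)|$ and $\sup_u|g^{(l)}_{a,j}(u)|$ for $2\le l\le r$ are at most $Mj^{-\kappa}$.

**Assumption 3 (Non-degeneracy).** We have $\lambda_{a,J_0}-\lambda_{a,J_0+1}\ge1/M$. Given $(A,Y)=(a,0)$, each of the sums $Z=\sum_{j\le J_0}g_{a,j}(\xi_j)$ and $Z=\sum_{j>J_0}g_{a,j}(\xi_j)$ has a density with $p_Z(u)\le M\,\mathbb P(|Z-u|\le M)$ for all $u$.

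The case $\omega=1$ is the spacing condition of Hall and Horowitz (2007), a version of which Hu et al. (2025) use. Assumption 2 asks for smoothness of the density ratios only. Assumption 3 replaces a lower bound on the signal-to-noise ratio. Its density condition is preserved by adding an independent variable. It therefore holds if, for instance, one head score and one tail score have a fixed Gaussian shift.

Let $\mathcal P_\omega$ be the class of laws satisfying (2) and Assumptions 1–3. Put $\gamma=1\wedge(\omega-\kappa)_+$ and
$$e_{\rm pol}=\frac{2r}{2r+1}\wedge\frac{2\kappa-1}{2(\kappa\vee\omega)},\qquad e_{\rm opt}=\frac{2r}{2r+1}\wedge\frac{2\kappa-1}{2\kappa+\gamma}.$$
For a procedure $\widehat f$, write $\mathcal R_n(\widehat f)=\sup_{\mathcal P_\omega}\mathbb E\mathcal L_\delta(\widehat f)$.

The first statement extends the fairness guarantee of Hu et al. (2025), by the same argument.

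**Proposition 1 (Fairness guarantee).** For $\delta\ge0$ and $\eta\in(0,1/2)$, both algorithms satisfy $|D(\widehat f)|\le\delta+C\sqrt{\log(1/\eta)/n}$ with probability at least $1-\eta$.

**Theorem 2 (Excess risk control in polynomial time).** Let $\omega<\infty$ and $\delta\ge0$. Algorithm 1 with $J=\lfloor n^{1/\{2(\kappa\vee\omega)\}}\rfloor$ satisfies
$$\mathcal R_n(\widehat f)\lesssim n^{-e_{\rm pol}}\log^3n+n^{-1/2}1\{\delta<1\}.$$

To state the converse, fix an orthonormal basis $(\chi_j)$. A *polynomial-time procedure* receives the training labels and all sensitive features. For the training curves and the new curve, it also receives all inner products and the first $n^{q_0}$ coefficients in $(\chi_j)$, for a fixed $q_0$ of its choice. It outputs a possibly random label in time polynomial in $n$. As is customary, real numbers are accessed to polynomially many bits and the resulting rounding errors are ignored. Algorithm 1 is such a procedure.

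**Hypothesis L.** No polynomial-time quantum algorithm approximates the length of the shortest non-zero vector of every $k$-dimensional lattice within a factor $k^2$.

This is an instance of the usual worst-case assumption of lattice-based cryptography.

**Theorem 3 (Computational lower bound).** Assume Hypothesis L, and let $\omega\in[1,\infty]$ and $\delta\ge0$. For every $e>e_{\rm pol}$, no polynomial-time procedure has $\mathcal R_n(\widehat f)=O(n^{-e})$. In particular, none has a polynomial rate when $\omega=\infty$.

Hiding one non-Gaussian direction in isotropic noise is a known source of hardness (Diakonikolas et al., 2017; Bruna et al., 2021; Song et al., 2021). Two further difficulties arise here. One hidden direction carries too little risk to give the right exponent, and the spacing condition forbids isotropy. We hide directions in many small blocks just beyond index $n^{1/(2\omega)}$, where the data cannot tell any single block from an isotropic one. A classifier that beats $e_{\rm pol}$ must then solve the hard problem in almost every block.

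**Theorem 4 (Unlimited computation).** Let $\omega\in[1,\infty]$ and $\delta\ge0$.

1. Algorithm 2 with $J=\lfloor n^{1/(2\kappa+\gamma)}\rfloor$ satisfies $\mathcal R_n(\widehat f)\lesssim n^{-e_{\rm opt}}\log^3n+n^{-1/2}1\{\delta<1\}$.
2. There is an absolute $\delta_0>0$ such that every procedure satisfies $\mathcal R_n(\widehat f)\gtrsim n^{-e_{\rm opt}}+n^{-1/2}1\{\delta\le\delta_0\}$.

When $\omega>\kappa$, Algorithm 2 uses components whose eigenfunctions the sample covariance cannot identify. Lemma 10 shows that these eigenfunctions still lie mostly in the span of a short band of sample eigenfunctions. The labels then locate them within the band. Similar localisation is known for deformed Wigner matrices (von Soosten and Warzel, 2019; Benigni, 2020).

For $\delta\le\delta_0$, the results also say when the cost of fairness is the leading term. Up to logarithms, the rate $n^{-1/2}$ is attainable exactly when $\kappa\ge(3/2)\wedge\{(\omega+2)/3\}$. Under Hypothesis L, it is attainable in polynomial time exactly when $\kappa\ge(\omega+1)/2$.

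**Corollary 5 (Cases without a barrier).** For every $\omega\in[1,\infty]$, the bound $n^{-e}\log^3n+n^{-1/2}1\{\delta<1\}$ is attained in polynomial time with:

1. $e=(2\kappa-1)/(2\kappa+\gamma)$ over the Gaussian members of $\mathcal P_\omega$;
2. $e=(2\kappa-1)/(2\kappa)$ over its homoscedastic Gaussian members;
3. $e=\{2r/(2r+1)\}\wedge\{(2\kappa-1)/(2\kappa)\}$ over all of $\mathcal P_\omega$, if the eigenfunctions are known.

In the notation of Hu et al. (2025), $\kappa=\beta-\alpha/2$. Part 2 thus gives the exponent $(2\beta-\alpha-1)/(2\beta-\alpha)$ for every $\beta>(\alpha+1)/2$. They reach it only for $\beta\ge(3\alpha+2)/2$, although under a weaker non-degeneracy condition. It is also the known-basis exponent of Wang et al. (2021).

## 4 Conclusion

For non-Gaussian curves with independent scores, an additive fit on the sample principal components followed by group-wise thresholding can be polynomially suboptimal. Under Hypothesis L, no efficient method improves its exponent.

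Only Theorem 3 depends on that hypothesis. Our upper bounds carry logarithmic factors, assume fully observed curves, and use known regularity parameters. The hard instances have rapidly oscillating density ratios. It would be interesting to know which exponents are efficiently attainable when the classes differ mainly in skewness or kurtosis.

# Appendices

Appendix A treats the thresholds, Appendix B the upper bounds and Appendix C the lower bounds. Eigenspace estimates are proved in Appendix D, and quoted results are stated in Appendix E.

## A Proofs for the fairness guarantee

Given the training data, define the worst regret over all thresholds by
$$\Gamma_a=\sup_{t\in\mathbb R}\mathbb E\big[|\sigma(\ell_a)-\sigma(t)|\,1\{\ell_a\wedge\widehat\ell_a\le t\le\ell_a\vee\widehat\ell_a\}\mid A=a\big].$$
Put $\Gamma_a=1$ if the algorithm stops early.

**Lemma 6.** We have $\mathbb E\mathcal L_\delta(\widehat f)\lesssim\mathbb E(\Gamma_0+\Gamma_1)+n^{-1/2}1\{\delta<1\}$.

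*Proof of Proposition 1 and Lemma 6.* The rule $f\equiv0$ has no disparity, so suppose that S3 is reached. The function $\widehat D$ is non-increasing. Because of $\upsilon$, its jumps are almost surely at most $1/n_0$.

If $1\in S$, then $\vartheta<1$, so $\widehat f_1$ rejects all of group 1. If $0\in S$, then $\vartheta>-1$, so $\widehat f_1$ accepts all of group 0. Hence $\widehat D(1)\le0$, and likewise $\widehat D(-1)\ge0$.

Put $\zeta=\sup_\tau|\widehat D(\tau)-D(\widehat f_\tau)|+1/n_0$. The definition of $\widehat\tau$ gives
$$|D(\widehat f)|\le\delta+\zeta,\qquad\widehat\tau D(\widehat f)\ge|\widehat\tau|(\delta-\zeta).\tag{4}$$
Within each group, $\widehat f_\tau$ thresholds one fixed statistic. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\|\zeta\|_{\psi_2}\lesssim n^{-1/2}$, conditionally on the first two parts and on all $(A_i,Y_i)$. This proves Proposition 1.

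Let $t_a=(2a-1)\widehat\tau/\widehat\pi_{a,S}$, which is bounded. For every $f$,
$$R(f)+\sum_at_a\pi_{a,S}D_a(f)=\mathbb P(Y=1)+\mathbb E\big[f\,\{1-2\sigma(\ell_A)+t_Aq(\ell_A)\}\big].$$
The term in braces is affine in $\sigma(\ell_A)$, with bounded slope. The rule $\widehat f$ accepts exactly when this term, evaluated at $\widehat\ell_A$, is negative. It can differ from the pointwise minimiser only if a root lies between $\ell_A$ and $\widehat\ell_A$. Thus $\widehat f$ minimises the left side to within $C(\Gamma_0+\Gamma_1)$. Comparing with $f^\star$ and using (4),
$$R(\widehat f)-R^\star_\delta\lesssim\Gamma_0+\Gamma_1+|\widehat\tau|\Big(\zeta+\sum_a|\widehat\pi_{a,S}-\pi_{a,S}|\Big).$$
Take expectations. When $\delta\ge1$, we have $\widehat\tau=0$ and $|D(\widehat f)|\le\delta$. ∎

## B Proofs for excess risk control

Fix a group and drop the subscript $a$. Let $P_0,P_1$ be the class laws, $P$ their mixture and $K$ the covariance operator of $P_0$. Put $\epsilon_j=j^{-\kappa}$.

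We have $\mathbb E_0g_j\le0\le\mathbb E_1g_j$ and
$$\mathbb E_1g_j-\mathbb E_0g_j=\mathbb E_0g_j(e^{g_j}-1)\le\tfrac12(\mathbb E_0g_j^2+\mathbb E_1g_j^2)\lesssim\epsilon_j^2.$$
Hence $h=\sum_jg_j(\xi_j)$ converges and is bounded in $L^2$ under both laws. By Kakutani's theorem $dP_1/dP_0=e^h$, so $\ell$ is $h$ plus a bounded constant.

Write $o_{ij}=\langle\widehat\phi_i,\phi_j\rangle^2$, after completing the sample eigenfunctions to a basis. Define
$$\Omega_j=\sum_{i\notin W_j}(1+\widehat\lambda_i/\lambda_j)\,o_{ij},$$
with $W_j=\{j\}$ for Algorithm 1. The sample scores satisfy
$$z(X)=z(\mu)+B\xi,\qquad B_{ij}=\langle\widehat\phi_i,\phi_j\rangle(\lambda_j/\widehat\lambda_i)^{1/2}\quad(i\le N,\ j\ge1).$$
Let $B^\times$ keep only the entries of $B$ with one head index and one tail index. Lemma 9 supplies events $\mathcal E,\mathcal E'$ of probability $1-O(1/n)$ such that
$$\|B\|\lesssim1\ \text{ and }\ |z(\mu)|^2\lesssim\frac{N\log n}{n}\ \text{ on }\mathcal E\cap\mathcal E',\qquad\mathbb E1_{\mathcal E}\|B^\times\|_{\rm HS}^2\lesssim\frac Nn.\tag{5}$$
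In all our applications $N$ is of the order of a positive power of $n$, and $N\lesssim n^{1/(2\kappa)}$.

Let $\mathcal H$ be the finite set of candidates with parameters on the grid. On $\mathcal E\cap\mathcal E'$, every $F\in\mathcal H$ has the following property.

**(H)** $F$ is a function of the head coordinates plus a function of the tail coordinates. Its gradient is $C$-Lipschitz, and $|\nabla F(z(X))|$ has $\psi_2$ norm at most $C$ under $P_0$.

The last claim follows from $|\nabla F(z)|^2\lesssim\sum_j\epsilon_j^2\{1+(Vz)_j^2\}$.

Finally, let $\mathsf h^2(u,v)=\sum_\pm\{\sigma(\pm u)^{1/2}-\sigma(\pm v)^{1/2}\}^2$ and $H^2(F)=\mathbb E_P\mathsf h^2(\ell,F(z))$.

### B.1 Proofs of Theorem 2, Theorem 4(1) and Corollary 5

Adding independent observations if necessary, we may assume that the samples used in S1 and S2 always exist. The probability of stopping early is $O(1/n)$.

Condition on part one, and let $\Lambda(F)$ be the log-likelihood in S2. We use the argument of Barron and Cover (1991). For each $F$,
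$$\mathbb Ee^{\{\Lambda(F)-\Lambda(\ell)\}/2}=\{1-H^2(F)/2\}^{n_0}\le e^{-n_0H^2(F)/2}.$$
Summing over $\mathcal H$ and applying Jensen's inequality gives
$$n_0\mathbb EH^2(\widehat F)\le2\log|\mathcal H|+\mathbb E\{\Lambda(\ell)-\Lambda(\widehat F)\}.$$
Rounding changes $\Lambda$ by $O(1)$ in expectation. The Kullback–Leibler divergence between Bernoulli laws with log-odds $u$ and $v$ is at most $(u-v)^2/8$. Thus, on $\mathcal E\cap\mathcal E'$,
$$\mathbb EH^2(\widehat F)\lesssim\min_{F\in\mathcal H}\mathbb E_P\{F(z)-\ell\}^2+n^{-1}\log|\mathcal H|.$$
Counting parameters gives $\log|\mathcal H|\lesssim\sum_{j\le J}(d_j+|W_j|)\log^2n$. Lemmas 7 and 8 and (5) now yield
$$\mathbb E\Gamma\lesssim J^{1-2\kappa}+\sum_{j\le J}\epsilon_j^2\,\mathbb E1_{\mathcal E}\Omega_j+\frac{\log^2n}{n}\sum_{j\le J}(d_j+|W_j|).\tag{6}$$
Since $J\le n^{1/(2\kappa)}$,
$$n^{-1}\sum_{j\le J}d_j\lesssim n^{-2r/(2r+1)}\log n+n^{-(2\kappa-1)/(2\kappa)}.$$
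We bound the middle term of (6) by Lemma 10, with $m$ running over powers of two up to $J$.

- For Algorithm 1, it is at most $Cn^{-1}\log^2n\sum_mm^{1+2\omega-2\kappa}\lesssim J^{1-2\kappa}\log^2n$.
- For Algorithm 2 with $\gamma<1$, it is at most $Cn^{-1}\log^2n\sum_mm^{1+2\omega-\gamma-2\kappa}\lesssim n^{-1}J^{1+\gamma}\log^2n$, because $\omega-\kappa\le\gamma$.
- For Algorithm 2 with $\gamma=1$, it is $O(N/n)$.

For Algorithm 2 we have $J^{1+\gamma}/n\asymp J^{1-2\kappa}$. Lemma 6 completes the proofs of Theorem 2 and Theorem 4(1).

For Corollary 5(1), replace (3) by an intercept plus a linear combination of the $z_i$ and of the products $z_iz_{i'}$ with $i,i'$ in a common window. Restrict the coefficients of this combination to a Euclidean ball of radius $C_1$. This is a convex programme with $O(J^{1+\gamma})$ parameters, and (H) holds.

The $g_j$ are quadratic, and $\sum_j\epsilon_j^2<\infty$. Hence this class contains $c+\sum_{j\le J}g_j((Vz)_j)$ for the $c$ and $V$ of Lemma 8. That lemma applies with $\widetilde g_j=g_j$, so (6) holds without the $d_j$. Take $J$ as in Theorem 4.

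For part 2, use only the linear terms and take $J=\lfloor n^{1/(2\kappa)}\rfloor$. There are $O(N)$ parameters. Lemma 8, with the windows for $\gamma=1$, bounds the approximation error by $C(J^{1-2\kappa}+N\log n/n)$.

For part 3, run Algorithm 1 with the same $J$, using $\phi_j$ and $\langle\phi_j,\widehat K\phi_j\rangle$ as eigenpairs. Then $B$ is diagonal, with entries $1+O(\sqrt{N/n})$ on $\mathcal E$. The proof of Lemma 8 gives (6) with the middle term replaced by $N/n$. ∎

### B.2 Control of the regret

**Lemma 7.** On $\mathcal E\cap\mathcal E'$, if $\widehat F$ satisfies (H), then
$$\Gamma\lesssim H^2(\widehat F)+\|B^\times\|_{\rm HS}^2\log^2n+1/n.$$

*Proof.* Put $b=\|B^\times\|_{\rm HS}+1/n$. We may assume that $b\le1$. The metric $\mathsf h$ is the chord length on a quarter circle traversed at a speed of order $e^{-|u|/2}$. Therefore $\mathsf h(u,v)$ grows as $v$ moves away from $u$. Moreover, writing $[u]=|u|\wedge1$,
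$$\mathsf h^2(u,v)\gtrsim e^{-|u|}[u-v]^2,\qquad\bar H^2:=\mathbb E_P\mathsf h^2(\ell,\widehat\ell)\lesssim H^2(\widehat F)+n^{-2}.\tag{7}$$

Fix $t$. If $|\ell-t|>1$, then for one choice of sign, $\sigma(\pm\ell)$ and $\sigma(\pm t)$ differ by a factor of at least $\sqrt e$. It follows that $|\sigma(\ell)-\sigma(t)|\lesssim\mathsf h^2(\ell,t)$. This region contributes $O(\bar H^2)$ to the regret.

The density $dP/dP_0$ is of order $1+e^\ell$. With $w=e^{-|t|}(1+e^t)\le2$, the remaining contribution is therefore at most a constant times
$$w\,\mathbb E_0\big(|\ell-t|\,1\{|\ell-t|\le[\widehat\ell-\ell]\}\big).\tag{8}$$

*Splitting the error.* By (H), $\widehat F(z-B^\times\xi)$ is a function of the true head scores plus a function of the true tail scores. Hence
$$\ell-t=Z'+Z'',\qquad\widehat\ell-\ell=E'+E''+\varrho,$$
where $(Z',E')$ depends on the head, $(Z'',E'')$ depends on the tail, and
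$$|\varrho|\le|\nabla\widehat F(z)||B^\times\xi|+C|B^\times\xi|^2+1/n.$$
Thus $\|\varrho\|_{\psi_1}\lesssim b$. Both $Z'$ and $Z''$ satisfy the density condition of Assumption 3.

The event $|\ell-t|\le1$ is covered by the cells $\{Z'\in[k,k+1),\ Z''\in[-k-2,-k+1]\}$, $k\in\mathbb Z$. Let $I'_k$ and $I''_k$ be the events obtained by widening these two intervals by $M$ on each side. Put
$$v_k=\mathbb E_0([E'+E'']^2\mid I'_k\cap I''_k),$$
ignoring cells of probability zero. By independence and Fubini's theorem, there is a number $c_k$ with $\mathbb E_0([E'-c_k]^2\mid I'_k)\le v_k$. The triangle inequality then gives $\mathbb E_0([E''+c_k]^2\mid I''_k)\le4v_k$.

*Three contributions.* On the $k$th cell, the event in (8) forces $|\ell-t|$ to be at most three times one of $[E'-c_k]$, $[E''+c_k]$ and $[\varrho]$.

In the first case, integrate over $Z''$, whose density on the cell is at most $MP_0(I''_k)$. The contribution to the expectation in (8) is at most $9MP_0(I'_k)P_0(I''_k)v_k$. The second case is symmetric. The widened cells have bounded overlap, so these contributions sum to at most
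$$C\,\mathbb E_0\big([E'+E'']^21\{|\ell-t|\le2M+2\}\big).$$
After multiplication by $w$, this is $O(\bar H^2+b^2)$ by (7).

In the third case, $|\varrho|\le Cb\log n$ outside an event of probability $2/n$. As $\ell$ has a bounded density, the total contribution is $O(b^2\log^2n+1/n)$. All bounds are uniform in $t$. ∎

### B.3 Control of the approximation error

**Lemma 8.** For both algorithms,
$$\mathbb E\Big[1_{\mathcal E\cap\mathcal E'}\min_{F\in\mathcal H}\mathbb E_P\{F(z)-\ell\}^2\Big]\lesssim J^{1-2\kappa}+\sum_{j\le J}\Big(\frac{d_j}n+\epsilon_j^2\,\mathbb E1_{\mathcal E}\Omega_j\Big)+\frac{N\log n}n.$$

*Proof.* **Step 1: splines.** On each cell, take the Taylor polynomial of $g_j-g_j(0)$ of degree $r-1$. Add the cubic that corrects its value and slope at both endpoints. This cubic is $O(\epsilon_jd_j^{-r})$, and its second derivative is $O(\epsilon_j)$. Continue the result linearly outside the cells. We obtain a deterministic $\widetilde g_j$ with $\widetilde g_j(\pm\,\cdot)\in\epsilon_j\mathcal S_{d_j}$ and
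$$|g_j(u)-g_j(0)-\widetilde g_j(u)|\lesssim\epsilon_j\big(d_j^{-r}+u^21\{|u|>\log n\}\big).$$
By independence, under either class law,
$${\rm var}\Big\{\ell-\sum_{j\le J}\widetilde g_j(\xi_j)\Big\}\lesssim J^{1-2\kappa}+\sum_{j\le J}d_j/n.\tag{9}$$

**Step 2: directions.** For Algorithm 2, take
$$V_{ji}=\langle\phi_j,\widehat\phi_i\rangle(\widehat\lambda_i/\lambda_j)^{1/2}1\{i\in W_j\}.$$
Without the indicator, this matrix has norm at most $2$, by (14). Grouping the rows by window and using the bounded overlap gives $\|V\|\lesssim1$.

Write $y_j=(Vz)_j=\xi_j+\Delta_j\cdot\xi+\beta_j$, where $\beta=Vz(\mu)$. By (5), the matrix $\Delta$ with rows $\Delta_j$ has bounded norm. Let $\mathsf P_j$ project onto the span of $\{\widehat\phi_i:i\in W_j\}$. By (14),
$$|\Delta_j|^2=|K^{1/2}(I-\mathsf P_j)\phi_j|^2/\lambda_j\le2\Omega_j.$$

For Algorithm 1, replace the diagonal entry $V_{jj}$ by its sign. This changes it by at most $|1-V_{jj}^2|\le1-o_{jj}+C\sqrt{N/n}$. In both cases,
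$$|\Delta_j|^2\lesssim\Omega_j+N/n.\tag{10}$$

**Step 3: perturbing the directions.** Let $Z=\sum_{j\le J}\{\widetilde g_j(y_j)-\widetilde g_j(\xi_j)\}$. For $k\ge1$, define
$$Z_k=\sum_{j\ne k}\{\widetilde g_j(y_j-\Delta_{jk}\xi_k)-\widetilde g_j(\xi_j)\},\qquad T_k=\sum_{j\ne k}\widetilde g_j'(y_j-\Delta_{jk}\xi_k)\Delta_{jk},\qquad a_k=\sum_j\epsilon_j\Delta_{jk}^2.$$
Neither $Z_k$ nor $T_k$ depends on $\xi_k$. Under either class law, the Efron–Stein inequality gives ${\rm var}\,Z\le\sum_k\mathbb E(Z-Z_k)^2$. Taylor's theorem gives
$$Z-Z_k=1_{k\le J}\{\widetilde g_k(y_k)-\widetilde g_k(\xi_k)\}+\xi_kT_k+O(a_k\xi_k^2),$$
$$T_k=\sum_j\widetilde g_j'(y_j)\Delta_{jk}-1_{k\le J}\,\widetilde g_k'(y_k)\Delta_{kk}+O(a_k|\xi_k|).$$
By the Cauchy–Schwarz inequality, $\sum_ka_k^2\le\|\Delta\|^2\sum_j\epsilon_j^2|\Delta_j|^2$. Also,
$$\Big|\sum_j\{\widetilde g_j'(y_j)-\widetilde g_j'(\xi_j)\}\Delta_j\Big|^2\lesssim\|\Delta\|^2\sum_j\epsilon_j^2(y_j-\xi_j)^2.$$
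Using $|\widetilde g_j'(u)|\lesssim\epsilon_j(1+|u|)$ and the sub-Gaussian moments, we conclude that
$${\rm var}\,Z\lesssim\sum_j\epsilon_j^2|\Delta_j|^2+|\beta|^2+\mathbb E_\xi\Big|\sum_j\widetilde g_j'(\xi_j)\Delta_j\Big|^2.\tag{11}$$

The differences in S1 have independent symmetric scores. Reflecting them along $\phi_k$ therefore preserves their law and the event $\mathcal E$. It multiplies the $k$th row and the $k$th column of $\Delta$ by $-1$, so it changes the sign of $\Delta_j\cdot\Delta_k$ for $j\ne k$. Hence $\mathbb E1_{\mathcal E}\Delta_j\cdot\Delta_k=0$. After averaging over part one, the last term of (11) is thus $O(\sum_j\epsilon_j^2\,\mathbb E1_{\mathcal E}|\Delta_j|^2)$.

**Step 4: intercept and rounding.** For any square-integrable $U$,
$$(\mathbb E_0U-\mathbb E_1U)^2\int d(P_0\wedge P_1)\le2\,{\rm var}_0U+2\,{\rm var}_1U.$$
The integral is at least $\exp(-\mathbb E_0|h|)\gtrsim1$. Hence ${\rm var}_PU\lesssim{\rm var}_0U+{\rm var}_1U$.

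Apply this to $U=\ell-\sum_j\widetilde g_j(y_j)$, and take the intercept $c=\mathbb E_PU=O(\sqrt J)$. Rounding all parameters to the grid changes the function by $O(1/n)$ in $L^2(P)$. Now combine (5) and (9)–(11). ∎

## C Proofs of the lower bounds

### C.1 A common construction

Let the two groups have the same law, with $\mathbb P(A=a,Y=y)=1/4$, mean $\mu=0$ and standard normal scores in class 0. Put $g_1(u)=g_{J_0+1}(u)=u-1/2$, which ensures the density condition of Assumption 3. Unless stated otherwise, $\lambda_j=j^{-\alpha}$, $\phi_j=\chi_j$ and the other $g_j$ vanish.

Any further signal is carried by a finite vector $x$ of other coordinates. Thus $h=h_0+G(x)$, where $h_0=\xi_1+\xi_{J_0+1}-1$. The Bayes rule $f^\star=1\{h>0\}$ has no disparity. For every $\delta\ge0$, it follows that
$$\mathcal L_\delta(f)\ge\tfrac12\mathbb E_0\big(|e^h-1|\,|f-f^\star|\big).$$

Given $x$, the variable $h$ has a bounded density, so $P_0(|e^h-1|\le u\mid x)\le Cu$. Let $v=\mathbb E_0(|f-f^\star|\mid x)$. The conditional expectation of $|e^h-1||f-f^\star|$ is at least $u(v-Cu)$, and we take $u=v/(2C)$. With $\bar f(x)=\mathbb E_0(f\mid x)$ and $\Pi(u)=P_0(h_0+u>0)$, this proves
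$$\mathcal L_\delta(f)\gtrsim\mathbb E_0\{\bar f(x)-\Pi(G(x))\}^2.\tag{12}$$

*The block model.* Let $\omega<\infty$ and $J=Lk$. For $J<j\le2J$, put
$$\lambda_j=J^{-\alpha}\{1-(j-J)J^{-\omega}/4\}.$$
Then Assumption 1 holds. Divide these indices into $L$ consecutive blocks of length $k$. In block $l$, obtain the eigenfunctions by rotating the $\chi_j$ with a matrix $O_l\in SO(k)$.

Let $x_l\in\mathbb R^k$ hold the $\chi$-coefficients of $X$ in this block, divided by the square root of the block's largest eigenvalue. The entries of $O_l^\top x_l$ are then
$$(1+t_j)^{1/2}\xi_j,\qquad|t_j|\le kJ^{-\omega}/3,\tag{13}$$
with $t_j=0$ at the first index of the block.

### C.2 Proof of Theorem 3

Suppose that a polynomial-time procedure has $\mathcal R_n=O(n^{-e})$ with $e>e_{\rm pol}$. By Theorem 4(2), $e\le e_{\rm opt}$. This forces $\omega>\kappa$ and $2\omega e>2\kappa-1$. The classes $\mathcal P_\omega$ increase with $\omega$, so we may assume that $\omega$ is finite. We construct a distinguisher that contradicts Lemma 12.

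**Step 1: the model.** Given the dimension $k$, put $\nu=\sqrt{8\pi k}$ and
$$J=k^p,\qquad L=k^{p-1},\qquad n=\lfloor J^{2\omega}k^{-4}\rfloor,\qquad\epsilon=J^{-\kappa}\nu^{-r}.$$
For a large enough fixed integer $p$,
$$n^{-e}=o(L\epsilon^2),\qquad k^{3/2}J^{-\omega}=o(\epsilon),\qquad nk^3J^{-2\omega}\le1/k.$$

Use the block model with independent Haar rotations, and let $w_l$ be the first column of $O_l$. At the first index of each block put $g_j(u)=\log(1+\epsilon\sin\nu u)$. Its derivatives up to order $r$ are $O(J^{-\kappa})$, so every such model belongs to $\mathcal P_\omega$. We have
$$G=\sum_{l\le L}\log(1+\epsilon s_l),\qquad s_l=\sin(\nu\,w_l\cdot x_l).$$
Under $P_0$ the $s_l$ are independent and symmetric, with variance between $1/4$ and $1/2$.

**Step 2: an accurate classifier detects almost every block.** Put $c_l(f)=\mathbb E_0(fs_l)$. Let $\Pi_l(u)=\mathbb E_0\Pi(u+G_{-l})$, where $G_{-l}$ omits the $l$th summand of $G$. Since $L\epsilon^2\to0$, the variable $G_{-l}$ tends to zero in $L^2$. Hence $\Pi_l'\ge c$ on $[-1,1]$, and
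$$c_l(f^\star)=\mathbb E_0\big[s_l\{\Pi_l(\log(1+\epsilon s_l))-\Pi_l(0)\}\big]\ge c'\epsilon$$
for a constant $c'>0$. Bessel's inequality and (12) give
$$\sum_l\{c_l(f)-c_l(f^\star)\}^2\lesssim\mathcal L_\delta(f).$$
Let $l$ be uniform and independent of the rotations and the training sample. By Markov's inequality,
$$\mathbb P\{c_l(\widehat f)<c'\epsilon/2\}\lesssim n^{-e}/(L\epsilon^2)\to0.$$

**Step 3: the distinguisher.** From a sample $(x,\varphi)$ of Lemma 12, draw a sign $\varsigma$ with conditional mean $\sin\varphi$. In the null case, $\varsigma$ is a fair sign independent of $x$. In the planted case,
$$\mathbb E(\varsigma\mid x)=c_*\sin(\nu\,w\cdot x),\qquad c_*=\exp(-\pi/4).$$
Since the sine is odd, $\varsigma x$ then has density $1+c_*\sin(\nu\,w\cdot x)$ relative to $N(0,I_k)$.

Choose $l$ uniformly, and draw the rotations of all other blocks. Simulate everything outside block $l$ from the model, and fill block $l$ as follows.

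- Generate $n$ training observations. In class 0, use a fresh standard normal vector. In class 1, use a fresh $\varsigma x$ with probability $\epsilon/c_*$, and a fresh standard normal vector otherwise.
- Generate $n'=\lceil k/\epsilon^2\rceil$ test observations from class 0. Fill block $l$ with the $x$ of a fresh pair $(x,\varsigma)$, and keep $\varsigma$ aside.

Run the procedure to obtain a label $\widehat Y\in\{0,1\}$ for each test observation. Declare "planted" if the average of $\widehat Y\varsigma$ exceeds $c_*c'\epsilon/4$.

Given the training sample and the model, this average has variance at most $\epsilon^2/k$. In the null case its mean is zero, so the answer is correct with probability tending to one.

In the planted case, complete $w$ to a Haar rotation $O_l$ for the purpose of the analysis. Along $w$, the simulated block has exactly the model's law. Orthogonally to $w$, it is standard normal instead of having the variances (13). The Kullback–Leibler divergence is therefore $O(k^3J^{-2\omega})$ per observation.

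By Pinsker's inequality, the simulated training sample is within total variation $O(k^{-1/2})$ of a true one. Step 2 then gives $c_l(\widehat f)\ge c'\epsilon/2$ with probability tending to one. The conditional mean of $\widehat Y\varsigma$ is
$$c_*c_l(\widehat f)+O(k^{3/2}J^{-\omega})=c_*c_l(\widehat f)+o(\epsilon).$$
The answer is again correct with probability tending to one.

**Step 4: finite simulation.** The curves have infinitely many coefficients, so we must truncate them. Put $\bar n=n+n'$ and $j_0=\lceil2J+n^{q_0}+k\bar n^2\rceil$. Coefficients beyond $j_0$ are independent Gaussians, and the procedure sees them only through the $\bar n\times\bar n$ Gram matrix.

Replace the $\bar n+1$ eigenvalues after index $j_0$ by $\lambda_{j_0}$. With or without truncation, this costs $O(\bar n^4/j_0^2)=o(1)$ in Kullback–Leibler divergence. These coefficients then contribute $\lambda_{j_0}W$ to the Gram matrix, where $W$ is Wishart with $\bar n+1$ degrees of freedom.

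The density of $W$ on the positive definite cone is proportional to $\exp(-{\rm tr}\,W/2)$. For $W'\succeq0$, the total variation distance between $W$ and $W+W'$ is therefore $1-\exp(-{\rm tr}\,W'/2)\le{\rm tr}\,W'$.

It follows that deleting all coefficients beyond $j_1>j_0+\bar n+1$ changes the law of the simulation by $o(1)+O(\bar nj_0^\alpha j_1^{1-\alpha})$. This tends to zero for some $j_1$ polynomial in $k$. The truncated distinguisher runs in polynomial time, which contradicts Hypothesis L by Lemma 12. ∎

### C.3 Proof of Theorem 4(2)

Consider a family of models from Section C.1, indexed by $\theta\in\Theta$, and a number $\rho\to0$ with $n\rho^2\to\infty$. Take $L^2$ and $L^4$ norms under the standard normal law of $x$. Suppose that:

1. in both classes, the law of $x$ has divergence $O(\rho^2)$ from the standard normal law;
2. $\|G_\theta\|_4\lesssim\rho\lesssim\|G_\theta-G_{\theta'}\|_2$ for $\theta\ne\theta'$;
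3. $\log|\Theta|\ge Cn\rho^2$ for a large enough $C$.

By the Paley–Zygmund and Markov inequalities, the event
$$\{|G_\theta-G_{\theta'}|\ge c\rho,\ |G_\theta|\le1,\ |G_{\theta'}|\le1\}$$
has normal probability at least $c$. By Pinsker's inequality, the minimum of the two class-0 laws also gives it mass at least $c/2$. The function $\bar f$ does not depend on $\theta$. By (12), the losses of any $f$ under $\theta$ and $\theta'$ therefore sum to at least a constant times $\rho^2$. Fano's inequality gives $\mathcal R_n\gtrsim\rho^2$. We apply this to three families.

**Smoothing.** Let $x=\xi_{J_0+2}$, and let $\psi\ne0$ be smooth and supported in $(-1,0)$. Take
$$e^{G_\theta(x)}=1+d^{-r}\sum_{l=1}^d\theta_l\{\psi(dx-l)-\psi(-dx-l)\},$$
with $\theta$ in a Varshamov–Gilbert subset of $\{\pm1\}^d$. The conditions hold with $\rho=d^{-r}$ when $d^{2r+1}$ is a large multiple of $n$. This gives $n^{-2r/(2r+1)}$.

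**Shifts.** Let $x=(\xi_j)_{J<j\le2J}$ and $\epsilon=J^{-\kappa}$. Take $G_\theta=\epsilon\,\theta\cdot x-J\epsilon^2/2$, with $\theta$ in a Varshamov–Gilbert subset of $\{\pm1\}^J$. The conditions hold with $\rho^2=J\epsilon^2$ when $J^{2\kappa}$ is a large multiple of $n$. This settles the case $\gamma=0$. Both families so far have known eigenfunctions.

**Rotations.** Let $\gamma>0$, and use the block model with spacing exponent $\kappa+\gamma\in[1,\omega]$. Let $J$ and $k$ be powers of two with $J^\gamma/2<k\le J^\gamma$. Put $\epsilon=J^{-\kappa}$, $\rho^2=J\epsilon^2$ and $g_j(u)=\log(1+\epsilon\sin u)$ for $J<j\le2J$. Since $|t_j|\le\epsilon$ in (13), condition 1 holds.

Let $O$ be the block-diagonal rotation, with columns $u_j$. Up to an error $O(\rho^2)$ in $L^4$,
$$G_O=\epsilon\sum_j\sin(u_j\cdot x).$$
Hence $\|G_O\|_4\lesssim\rho$. The sine has a non-zero third Hermite coefficient. Projecting on the third Wiener chaos gives
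$$\|G_O-G_{O'}\|_2^2\ge c\epsilon^2\{J-\Phi(O^\top O')\}-C\rho^4,\qquad\Phi(O)=\sum_{i,j}O_{ij}^3.$$
On $SO(k)^L$, the function $\Phi$ has mean zero and is $3\sqrt J$-Lipschitz. By Lemma 13, $\mathbb P(\Phi\ge J/2)\le e^{-ckJ}$. A greedy selection thus finds at least $e^{ckJ}$ rotations satisfying condition 2. Condition 3 holds when $J^{2\kappa+\gamma}$ is a large multiple of $n$. This gives $n^{-(2\kappa-1)/(2\kappa+\gamma)}$.

**Cost of fairness.** We use a two-point argument; compare Zeng et al. (2024) and Hou and Zhang (2024). Take $G=0$. Give the pairs $(a,y)=(0,0),(1,1)$ probability $1/3$ each, and the other two pairs probability $1/6$ each. The unconstrained Bayes rule thresholds $h_0$ at $-\log2$ in group 1 and at $\log2$ in group 0. Its three disparities are positive, and we let $2\delta_0$ be the smallest.

For $\delta\le\delta_0$, the rule (1) thresholds $h_0$ at finite levels, with $\tau^\star>0$ and $D(f^\star)=\delta$. Since $d_E\ge0$,
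$$\tau^\star|D(f)-\delta|\le\mathcal L_\delta(f).$$

Form a second model by adding $t\lambda_1^{1/2}\phi_1$ to all curves of group 1, where $t=n^{-1/2}$. Its disparity $D'$ and loss $\mathcal L'_\delta$ satisfy the same inequality. Moreover,
$$D'(f)-D(f)=t\,\mathbb E\{f\cdot(\xi_1-Y)\mid A=1,Y\in S\}+O(t^2).$$
At $f=f^\star$, the expectation is a positive constant. If $\mathcal L_\delta(f)\le t$, then $d_E(f)\le t$, so $\mathbb E|f-f^\star|\to0$ uniformly and the expectation stays bounded away from zero. Thus $\mathcal L_\delta(f)+\mathcal L'_\delta(f)\gtrsim t$ for every $f$. The two samples have divergence at most $1/2$, and Le Cam's lemma completes the proof. ∎

## D Proofs for eigenspace estimation

We use the notation of Appendix B, with $C_0\ge3$ large enough that $\lambda_N\le\lambda_J/4$. Put $\theta=C\sqrt{N/n}$, which tends to zero, and define
$$\mathcal E=\{\|(K+\lambda_N)^{-1/2}(\widehat K-K)(K+\lambda_N)^{-1/2}\|\le\theta\},$$
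$$\mathcal E'=\{|(K+\lambda_N)^{-1/2}(\widehat\mu-\mu)|^2\le CN\log n/n\}.$$
On $\mathcal E$, for all $\lambda\ge\lambda_N$ and all $i$,
$$(1-\theta)(K+\lambda)\preceq\widehat K+\lambda\preceq(1+\theta)(K+\lambda),\qquad|\widehat\lambda_i-\lambda_i|\le\theta(\lambda_i+\lambda_N).\tag{14}$$

**Lemma 9.** Both events have probability $1-O(1/n)$, and (5) holds. For $m\le N$ and every $j$,
$$\mathbb E1_{\mathcal E}\sum_io_{ij}\frac{(\widehat\lambda_i-\lambda_j)^2}{\widehat\lambda_i+\lambda_m}\lesssim\frac{m\lambda_j}n.\tag{15}$$

*Proof.* Assumption 1 gives $\sum_k\lambda_k/(\lambda_k+\lambda_m)\lesssim m$. For $\mathcal E$, apply Lemma 11 with $t=N$ to the differences multiplied by $(K+\lambda_N)^{-1/2}$. For $\mathcal E'$, the squared norm in its definition has $\psi_1$ norm $O(N/n)$. The first two bounds in (5) follow from (14), since $\widehat\lambda_N\ge\lambda_N/2$.

The sum in (15) equals $|(\widehat K+\lambda_m)^{-1/2}(\widehat K-K)\phi_j|^2$. On $\mathcal E$, it is at most
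$$2\sum_k\langle\phi_k,(\widehat K-K)\phi_j\rangle^2/(\lambda_k+\lambda_m).$$
Each numerator has mean $O(\lambda_k\lambda_j/n)$, which proves (15).

Suppose that $i\le N$ and that exactly one of $i,j$ is in the head. On $\mathcal E$ we then have $|\widehat\lambda_i-\lambda_j|\ge1/(2M)$, so
$$B_{ij}^2\lesssim o_{ij}(\widehat\lambda_i-\lambda_j)^2/(\widehat\lambda_i+\lambda_N).$$
Summing (15) over $j$ with $m=N$ gives the last bound in (5). ∎

**Lemma 10 (Localisation).** If $\gamma=1$, then $\mathbb E1_{\mathcal E}\Omega_j\lesssim N/n$ for $j\le J$. If the windows have any exponent $\gamma\in[0,1)$ and $\omega<\infty$, then for each power of two $m\le J$,
$$\sum_{m\le j<2m,\ j\le J}\mathbb E1_{\mathcal E}\Omega_j\lesssim\frac{m^{1+2\omega-\gamma}\log^2n}n.$$

*Proof.* Let $\gamma=1$ and $i\notin W_j$. On $\mathcal E$, either $\widehat\lambda_i\le\lambda_j/2$ or $|\widehat\lambda_i-\lambda_j|\ge1/(2M)$. In both cases $(\widehat\lambda_i+\lambda_j)(\widehat\lambda_i+\lambda_N)\lesssim(\widehat\lambda_i-\lambda_j)^2$, and (15) gives the claim. From now on let $\gamma<1$.

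**Step 1: one eigenfunction.** Let $\zeta_k\in\mathbb R^{n_0}$ hold the $k$th standardised scores of the differences in S1, divided by $\sqrt{n_0}$. The matrix $\mathsf G=\sum_k\lambda_k\zeta_k\zeta_k^\top$ has the same non-zero eigenvalues as $\widehat K$. Let $\mathsf G_j=\mathsf G-\lambda_j\zeta_j\zeta_j^\top$.

For $0<\eta\le1$, put $z=\lambda_j(1+{\rm i}\eta)$ and
$$s=|\zeta_j|^2-1,\qquad t=\zeta_j^\top\mathsf G_j(\mathsf G_j-z)^{-1}\zeta_j,\qquad u={\rm i}(s-t)/\eta.$$
Then ${\rm Re}\,u={\rm Im}\,t/\eta\ge0$. The Schur complement formula gives
$$\sum_i\frac{o_{ij}}{\widehat\lambda_i-z}=\frac1{\lambda_j(s-t-{\rm i}\eta)}.$$
Taking imaginary parts,
$$\sum_io_{ij}\frac{(\widehat\lambda_i-\lambda_j)^2}{(\widehat\lambda_i-\lambda_j)^2+\eta^2\lambda_j^2}=1-{\rm Re}\frac1{1+u}\le1\wedge({\rm Re}\,u+|u|^2)\le\frac{3|t|}\eta+\frac{2s^2}{\eta^2}.$$

We have $\mathbb Es^2\lesssim1/n$. Put $k_j(x)=x/|x-z|$. Since $\zeta_j$ is independent of $\mathsf G_j$, we have $\mathbb E|t|\le n_0^{-1}\mathbb E\,{\rm tr}\,k_j(\mathsf G_j)$. On $[0,\infty)$ the function $k_j$ is unimodal, with maximum at most $\sqrt2/\eta$. Its total variation is thus at most $3/\eta$, and eigenvalue interlacing gives
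$${\rm tr}\,k_j(\mathsf G_j)\le\sum_ik_j(\widehat\lambda_i)+3/\eta.$$
Altogether,
$$\mathbb E\sum_io_{ij}1\{|\widehat\lambda_i-\lambda_j|>\eta\lambda_j\}\lesssim\frac1{n\eta}\mathbb E\sum_ik_j(\widehat\lambda_i)+\frac1{n\eta^2}.\tag{16}$$

**Step 2: summing over $j$.** Put $a=\lambda_{2m}/(2\lambda_m)\asymp1$ and $\mathcal J=\{j:a/2\le\lambda_j/\lambda_m\le4\}$. All $j\in\mathcal J$ are of order $m$.

For $\eta\gtrsim m^{-\omega}$, an interval of length $\eta\lambda_m$ contains $O(m^\omega\eta)$ of these eigenvalues. Summing a harmonic series when $x\asymp\lambda_m$, and bounding each term directly otherwise, we get
$$\sum_{j\in\mathcal J}k_j(x)\lesssim m^\omega(\log n)(1\wedge x/\lambda_m).$$
By Ky Fan's inequality,
$$\mathbb E\sum_i(1\wedge\widehat\lambda_i/\lambda_m)\le m+\sum_{j>m}\lambda_j/\lambda_m\lesssim m.$$
The sum of (16) over $\mathcal J$ is therefore $O\{m^{1+\omega}\log n/(n\eta)\}$.

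Let $x_j$ and $\widehat x_i$ be the projections of $\lambda_j/\lambda_m$ and $\widehat\lambda_i/\lambda_m$ onto $[a,2]$. Define
$$T(v)=\sum_{i,j}o_{ij}1\{|\widehat x_i-x_j|>v\}.$$
If $j\notin\mathcal J$ and $\widehat x_i\ne x_j$, then $(\widehat\lambda_i-\lambda_j)^2\gtrsim(\widehat\lambda_i+\lambda_m)(\lambda_j+\lambda_m)$. By (15), such pairs contribute $O(m^2/n)$. For $j\in\mathcal J$, use the preceding bound with $\eta=v/4$. Thus
$$\mathbb E1_{\mathcal E}T(v)\lesssim\frac{m^{1+\omega}\log n}{nv},\qquad m^{-\omega}\lesssim v\le2.\tag{17}$$

**Step 3: from eigenvalues to indices.** Let $m\le j<2m$ and $i\notin W_j$. Either $|i-j|\ge m^\gamma$, or exactly one of $i,j$ is in the head. Since $x_j\in[2a,1]$, the gap conditions give $|x_i-x_j|\ge3\eta$, where now $\eta=cm^{\gamma-\omega}$. Hence $|\widehat x_i-x_j|>\eta$ or $|\widehat x_i-x_i|\ge2\eta$.

We count the indices of the second kind. For $v\ge a$, the sets $I=\{i:\widehat x_i>v+\eta\}$ and $I'=\{j:x_j>v\}$ are finite initial segments. All rows and columns of $(o_{ij})$ sum to one, so
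$$|I\setminus I'|=(|I|-|I'|)_+\le\sum_{i\in I,\ j\notin I'}o_{ij}.$$
Integrate over $v\ge a$, and add the same inequality with the two sequences exchanged. This gives
$$\sum_i(|\widehat x_i-x_i|-\eta)_+\le\sum_{i,j}o_{ij}(|\widehat x_i-x_j|-\eta)_+=\int_\eta^2T(v)\,dv.$$
Summing over the $j$ in the lemma and using (17),
$$\mathbb E1_{\mathcal E}\sum_j\sum_{i\notin W_j}o_{ij}\le\mathbb E1_{\mathcal E}\Big\{T(\eta)+\frac1\eta\int_\eta^2T(v)\,dv\Big\}\lesssim\frac{m^{1+2\omega-\gamma}\log^2n}n.$$

The weight $1+\widehat\lambda_i/\lambda_j$ in $\Omega_j$ is bounded when $\widehat\lambda_i\le2\lambda_m$. Otherwise it is at most $C(\widehat\lambda_i-\lambda_j)^2/\{\lambda_j(\widehat\lambda_i+\lambda_m)\}$. By (15), those terms contribute $O(m^2/n)$. ∎

## E Technical lemmas

**Lemma 11** (Koltchinskii and Lounici, 2017, Theorem 9). Let $Z_1,\dots,Z_n$ be independent copies of a centred vector $Z$ in a Hilbert space, with trace-class covariance $\Sigma$. Suppose that $\|\langle Z,u\rangle\|_{\psi_2}\lesssim\langle u,\Sigma u\rangle^{1/2}$ for all $u$. For $t\ge1$, put $v=({\rm tr}\,\Sigma/\|\Sigma\|+t)/n$. Then, with probability at least $1-e^{-t}$,
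$$\Big\|n^{-1}\sum_iZ_i^{\otimes2}-\Sigma\Big\|\lesssim\|\Sigma\|(\sqrt v\vee v).$$

**Lemma 12** (Bruna et al., 2021, main theorem with $\beta=1/2$ and $\gamma=2\sqrt k$, rescaled). Consider independent samples $(x,\varphi)$ with $x\sim N(0,I_k)$.

- In the null case, $\varphi$ is uniform on $[0,2\pi)$ and independent of $x$.
- In the planted case, $\varphi=\sqrt{8\pi k}\,w\cdot x+N(0,\pi/2)$ modulo $2\pi$. The unit vector $w$ is uniformly random and common to all samples.

Suppose that a polynomial-time algorithm distinguishes the two cases with error tending to zero. Then the length of the shortest non-zero vector of every $k$-dimensional lattice can be approximated within a factor $\widetilde O(k)$ in quantum polynomial time.

**Lemma 13** (Meckes, 2019, Theorem 5.17). Let $\Phi$ be $b$-Lipschitz on $SO(k)^L$ for the Hilbert–Schmidt metric. Under Haar measure, for all $t>0$,
$$\mathbb P(\Phi\ge\mathbb E\Phi+t)\le\exp\{-(k-2)t^2/(24b^2)\}.$$
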